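# The Complexity of Fighting Boredom in Recommender Systems: Sharp versus Soft Memory Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

In the boredom model of Warlop, Lazaric and Mary, the reward of a recommendation is a polynomial of degree $d$ in its *recency*, a harmonically weighted count of its uses in the last $w$ steps. The model can be learned with regret polynomial in $w$ and $d$, but the algorithm plans over exponentially many histories. We show that a superpolynomial cost is unavoidable under standard complexity assumptions, even with a single item whose reward strictly decreases with recency and a pause action of constant reward. For $d$ polynomial in $w$, exact planning is PSPACE-complete, planning to accuracy $w^{-6}$ is NP-hard, and all optimal cycles may have length $2^{w^{\Omega(1)}}$. Unless NP = RP, no polynomial-time learner has regret $\mathrm{poly}(w,d)\,T^{1-c}$ for any $c>0$. We then trace the hardness to the edge of the window. If the cutoff is replaced by exponential damping, then for any fixed number of actions, both planning to inverse-polynomial accuracy and learning with $\sqrt T$ regret take quasi-polynomial time.

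## 1 Introduction

Suppose a recommender system (RS) has one movie genre to promote. Each day it either shows the genre or pauses and collects a fixed reward. The more the user has seen the genre lately, the less she likes it. The RS knows exactly how her interest declines and only has to decide when to pause. This is about the simplest decision problem that boredom can create.

Warlop, Lazaric and Mary [17] model such problems as a Markov decision process (MDP) whose state lists the last $w$ actions, each chosen among $K$. Their algorithm LINUCRL has a regret bound that does not involve the number $K^w$ of states. Statistically, then, long windows and reward curves of high degree are affordable. Each episode of LINUCRL, however, runs value iteration over all $K^w$ states. One would expect to be able to avoid this, since the dynamics is a known shift, the weights $1/\tau$ are fixed, and the reward depends on the history through a single number.

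In this paper we show that the problem is intractable, already in the item-or-pause scenario. A slight perturbation of a linear boredom curve, of degree polynomial in $w$, can force optimal schedules to simulate an arbitrary polynomial-space computation. The simulation stores its tape in the user's memory and reads it as old actions leave the window. We also show that this mechanism is essential. For a fixed number of actions, softening or removing the window makes approximate planning possible in quasi-polynomial time. The window that makes the MDP finite is thus also the source of its hardness.

**Related Work.** Work after [17] has extended and sharpened the statistical guarantees for bandits with memory [4, 2], up to near-optimal rates [13]. These algorithms optimize over blocks of actions or over all memory states. Planning is known to be PSPACE-hard for restless bandits [16]. It is NP-hard for last-switch-dependent bandits [12] and, by [11], for the recharging bandits of [10]. Pinwheel scheduling with binary deadlines was recently shown to be PSPACE-complete [7]. All these reductions use an unbounded number of arms or tasks that compete for time slots. Ours uses one non-constant arm, fixed dynamics and a window given in unary.

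For two actions, [14] proves an exponential lower bound in weighted tallying bandits. That bound is information-theoretic and uses arbitrary unknown response functions, whereas our instances are statistically easy. Computational-statistical gaps are also known in reinforcement learning with linear value functions [8], where the hard instance is encoded in the transitions and features. Here it must fit in one monotone function of one variable.

We use the classical encodings of computation by periodic problems and tilings [15, 6]. Our algorithms combine exponential-sum approximation [3], maximum mean cycles [9] and rarely switching optimism [1]. A related contrast appears in streaming, where polynomially decaying sums can be tracked with less memory than sliding windows [5].

## 2 Problem Formulation

There are $K$ actions. Given a kernel $\kappa$ with total mass $H=\sum_{\tau\ge1}\kappa(\tau)$, the recency of action $a$ and the expected reward at time $t$ are

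$$\rho_t(a)=\sum_{\tau\ge1}\kappa(\tau)\,\mathbb 1\{a_{t-\tau}=a\},\qquad r_t=f_{a_t}\big(\rho_t(a_t)\big). \tag{1}$$

Each *curve* $f_a:[0,H]\to[0,1]$ is a polynomial with rational coefficients and degree at most $d$, where $d\ge1$. We compare two kernels:

$$\text{sharp window: }\ \kappa(\tau)=\frac{\mathbb 1\{\tau\le w\}}{\tau},\qquad\qquad \text{soft window: }\ \kappa(\tau)=\frac{e^{-\tau/w}}{\tau}.$$

The sharp window is the model of [17]. We always give $w$ in unary.

A *schedule* is a sequence of actions, and $\eta^*$ is the supremum of the long-run average reward over all schedules. With a sharp window, $\eta^*$ is attained by a periodic schedule, that is, by a cycle of the MDP. In *planning*, the curves are known. In *learning*, they are unknown, rewards are observed with conditionally 1-sub-Gaussian noise, and performance is measured by the regret

$$\Delta(T)=T\eta^*-\sum_{t=1}^T r_t. \tag{2}$$

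An *item-or-pause instance* has a sharp window and two actions. The *item* has a strictly decreasing curve and the *pause* has a constant curve.

## 3 Hardness with a Sharp Window

**The Construction.** We encode a symbol by the distance between two nearby pauses, and we place such pairs far apart, so that the window holds $n$ of them. Shortly after a pair, the recency reveals three things, at three different scales.

- Its leading digits identify the current symbol and the time since that symbol was written.
- Two small jumps, which occur when the oldest pair leaves the window, identify the symbol written $n$ positions earlier.
- A much smaller second-order term reveals one bit of the preceding symbol.

A curve that penalizes the wrong recency values can therefore enforce the rules of a tiling of width $n$.

Two difficulties remain. First, the curve has no clock, and nothing obliges a schedule to follow this format. We show that a schedule that avoids penalties must split into pairs, and that a maximum principle forces the pairs to become equally spaced. Second, the curve must be decreasing. Adding a steep linear term achieves this, but it creates a cost much larger than the penalties. We cancel that cost, up to an exponentially small error, by refunding it over the steps after each pause through polynomial extrapolation.

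**Theoretical Analysis.** The construction gives the following result, proved in App. A.

**Theorem 1.** *For item-or-pause instances with $d\le w^7$:*

*(a) Deciding whether $\eta^*\ge z$ for a given rational $z$ is PSPACE-complete.*

*(b) Approximating $\eta^*$ to additive error $w^{-6}$ is NP-hard.*

*(c) For some $c>0$, there are instances with arbitrarily large $w$ in which every optimal cycle has length at least $2^{w^c}$.*

The hard curves are uniformly within $w^{-1/11}$ of a straight line. The item-or-pause problem is also the single-arm problem with a subsidy for passivity, on which Lagrangian relaxations and Whittle indices are built [18]. In this model, therefore, decomposing the problem by arms leaves a subproblem that is still PSPACE-complete.

Because the gap in (b) is inverse polynomial, it also limits learning.

**Theorem 2.** *Fix $C,c>0$. Suppose a randomized learner has $\mathbb E\,\Delta(T)\le (wd)^C\,T^{1-c}$ on all item-or-pause instances with noiseless rewards. If it runs in time polynomial in $w,d,T$, then NP = RP. If it runs in quasi-polynomial time, then SAT has a randomized quasi-polynomial algorithm.*

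With unlimited computation, regret $\mathrm{poly}(w,d)\sqrt T$ is achievable up to logarithms [17, 13]. Thm. 2 is thus a computational-statistical gap. Both theorems need the degree to grow with $w$. They make no claim about constant degree or constant accuracy.

## 4 Planning and Learning with a Soft Window

**The Planning Algorithm.** We approximate $1/\tau$ by a sum of polylogarithmically many exponentials. Each exponentially weighted count is kept in one register, updated by a single addition and multiplication. Rounding the registers gives a finite deterministic MDP that tracks every recency along every schedule, and we compute its best cycle. Damping by $e^{-\tau/w}$ preserves this structure. A sharp cutoff destroys it, because the update would need the action taken exactly $w$ steps earlier.

**The Learning Algorithm.** As in LINUCRL, we fit each curve by regularized least squares and add a confidence bonus. We run the planner on these optimistic curves and follow its cycle until the determinant of some action's design matrix doubles.

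**Theoretical Analysis.** The next result, proved in App. B, does not require monotone curves. Running times omit a polynomial factor in the bit length of the input.

**Theorem 3.** *Let $\varepsilon\in(0,1)$ and $K\le T$.*

*(a) With a soft window, a periodic schedule with average reward at least $\eta^*-\varepsilon$ can be computed in time $\exp\big(O(K\log^3(2wd/\varepsilon))\big)$.*

*(b) With a sharp window $w\ge T$ and an empty initial history, a $T$-step schedule whose total reward is within $\varepsilon$ of the best can be computed in time $\exp\big(O(K\log^3(2Td/\varepsilon))\big)$.*

*(c) With a soft window, the learning algorithm has $\mathbb E\,\Delta(T)=\widetilde O\big(d\sqrt{KT}+Kdw\big)$ and runs in time $\exp\big(O(K\log^3(2wdT))\big)$.*

For fixed $K$ these times are quasi-polynomial. Unless SAT has randomized quasi-polynomial algorithms, the two windows are therefore separated for both planning and learning, already at $K=2$.

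Part (b) gives the same separation inside the model of [17]. With a sharp window, the best $T$-step total lies within $w$ of $T\eta^*$. By Thm. 1(b), approximating it to additive error 1 is NP-hard for $T=w^8$. If the user forgets nothing during the horizon, the same task takes quasi-polynomial time.

## 5 Conclusion

Deciding when to rest a single boring item is PSPACE-complete in the model of [17], and the regret guarantee of that paper cannot be matched in polynomial time unless NP = RP. For a fixed number of actions, a soft window keeps the harmonic law and the $\sqrt T$ regret while bringing the cost down to quasi-polynomial. It remains open whether polynomial time is possible with a soft window. The complexity of exact planning with a sharp window and curves of constant degree is also left open.

# A Proof of Theorems 1 and 2

## A.1 From computations to words

A *corridor instance* has $n\ge2$ columns, each with its own nonempty set of tiles. A tile has a color on each of its four sides. A *tiling of height $M$* fills $M$ rows, using in each column only that column's tiles, so that adjacent colors match. The outer border is unconstrained. Let $s\ge n$ be the total number of tiles.

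The following two polynomial-time reductions are standard.

*(i) From SAT.* Column $j$ represents variable $j$. Its vertical colors carry a fixed truth value and a clause index that advances cyclically. Horizontal colors keep the index equal along a row and record whether the clause has been satisfied so far. The last column requires that it has. A satisfiable formula gives a periodic tiling. An unsatisfiable one gives no tiling of height $s$.

*(ii) From any language in PSPACE.* A row holds an $n$-bit counter and a configuration of a deterministic machine on $n$ cells. Pad $n$ so that the machine halts in fewer than $2^n$ steps, and let halting configurations repeat. Horizontal colors enforce a unique head, move it, increment the counter, and announce overflow to all columns. At overflow, the configuration must be accepting and is replaced by the initial one. An accepted input gives a periodic tiling. A rejected one gives no tiling of height $2^{n+2}$. Every periodic tiling has period at least $2^n$.

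We now reduce the communication between columns to one bit at a time. Number the horizontal colors $1,\dots,\Gamma$, where $\Gamma\le 2s$, using disjoint numbers on different column boundaries. Encode color $\gamma$ by the codeword $110^\gamma10^{\Gamma+1-\gamma}$, of length $Q=\Gamma+4$. Left sides in column 1 and right sides in column $n$ get the word $0^Q$ instead.

A *node* is a pair $v=(\text{tile},k)$ with $1\le k\le Q$. Its bits $\mathrm{in}(v)$ and $\mathrm{out}(v)$ are the $k$-th bits of the tile's left and right words. A *symbol* is an arc $\sigma=(\sigma^-,\sigma^+)$ of one of two kinds:

- from $(\text{tile},k)$ to $(\text{tile},k+1)$;
- from $(\text{tile},Q)$ to $(\text{tile}',1)$, where $\text{tile}'$ belongs to the same column and fits above $\text{tile}$.

There are $O(s^2)$ symbols. A word $(\sigma_i)$ is *legal* if, whenever the indices exist,

$$\sigma_i^-=\sigma_{i-n}^+\qquad\text{and}\qquad \mathrm{in}(\sigma_i^+)=\mathrm{out}(\sigma_{i-1}^+). \tag{3}$$

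**Proposition 4.** *A periodic tiling gives a periodic legal word. A legal word of length $nQ(M+5)$ gives a tiling of height $M$. A legal word of period $P$ gives a tiling of period at most $P$.*

*Proof.* Given a tiling, list its nodes by row, then by $k$, then by column, and take the arc entering each node.

Conversely, call a residue class of indices modulo $n$ a *lane*. By (3), a lane is a walk, so it spells vertically matching tiles of one column. Its input bits are the output bits of the preceding lane. In a concatenation of codewords, $11$ occurs only at the start of a codeword. Hence a lane of column $j\ge2$ is preceded by a lane of column $j-1$, whose tiles start one index earlier and have matching colors. A lane of column 1 is preceded by a lane with zero output, which must be of column $n$.

So some lane has column $n$. Together with the $n-1$ lanes before it, it forms a tiling in which each row takes $nQ$ indices. Both remaining claims follow. □

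## A.2 The instance

Let $q$ be the least even integer that is at least $s$ and at least a sufficiently large absolute constant. Asymptotic notation refers to $q\to\infty$ and is uniform over instances. Set

$$G=q^{20},\quad B=G^3,\quad \ell=G^{10},\quad w=n\ell+2B,\quad R=200q^2,$$

$$\beta=3/G,\quad \delta=G^{-15},\quad \zeta=G^{-30},\quad \xi=4^{-q},\quad b_0=\sum_{j=1}^n\frac{2}{j\ell}.$$

Then $R^2=o(G)$, $2\ell\le w\le G^{10.1}$ and $b_0\le G^{-9.9}$.

Let $y_t$ be the recency of the *pause*, so that the item has recency $H-y_t$. All schedules in this appendix are two-sided infinite, except in the proof of Thm. 2.

**Cells.** Order the symbols so that those with the same head $\sigma^+$ are consecutive. Give the $i$-th symbol the *gap*

$$g_\sigma=\big(1+\mathrm{out}(\sigma^+)\big)G+20i+1.$$

Let $\mathcal G$ be the set of gaps. Gaps are odd, differ by at least 20, and satisfy $g_\sigma/G=1+\mathrm{out}(\sigma^+)+o(1)$. Symbols with the same head occupy consecutive elements of $\mathcal G$.

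A *cell* with center $C\in\mathbb Z+\frac12$ and symbol $\sigma$ consists of two pauses at times $C\pm g_\sigma/2$. While both are in the window, a cell of gap $g$ contributes $\psi_g(u)$ to $y_{C+u}$, where

$$\psi_g(u)=\frac1{u-g/2}+\frac1{u+g/2},\qquad \frac1{\psi_g(u)}=\frac u2-\frac{g^2}{8u}. \tag{4}$$

The *background* of a cell is the contribution of all pauses before that cell. Let $J$ be the set of $u\in\mathbb Z+\frac12$ with $|u-2B|<2G$, and define

$$u_0=\min J,\qquad b_1=\sum_{j=1}^n\frac2{j\ell+u_0},\qquad e(g,u)=\mathbb 1\{u+\tfrac g2>2B\}+\mathbb 1\{u-\tfrac g2>2B\}.$$

Suppose the pauses form cells with centers $C_i$ exactly $\ell$ apart, and with arbitrary symbols $\sigma_i$ of gaps $g_i$. Consider time $C_i+u$ with $|u|\le3B$. Cells $i-1,\dots,i-n+1$ are in the window, exactly $e(g_{i-n},u)$ pauses of cell $i-n$ have left it, and older cells are outside. The background of cell $i$ is therefore

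$$b_0-e(g_{i-n},u)/w+O(B/\ell^2),\qquad\text{where } B/\ell^2=o(\delta). \tag{5}$$

At $u=u_0$ no pause of cell $i-n$ has left. Since $\psi_g(v)=2/v+(1+o(1))\,g^2/(2v^3)$ for $v\ge\ell$, the background at that time is

$$b_1+\frac{G^2}{2\ell^3}\,m_i,\qquad m_i=\sum_{j=1}^n\frac{\big(1+\mathrm{out}(\sigma_{i-j}^+)\big)^2}{j^3}+o(1). \tag{6}$$

As $\sum_{j\ge2}j^{-3}<0.21$, we have $m_i\in(0.9,1.9)$ if $\mathrm{out}(\sigma_{i-1}^+)=0$, and $m_i\in(3.9,4.9)$ otherwise.

**Allowed values.** Put $I_0=[0,2]$ and $I_1=[3,5]$. Let $U$ be the union of the following polynomially many intervals.

- (U1) $\frac1k+\frac1{g+k}+b_0+[-\delta,\delta]$, for $1\le k\le R$ and $g\in\mathcal G\cup\{\infty\}$.
- (U2) $\psi_{g_\sigma}(u_0)+b_1+\frac{G^2}{2\ell^3}I_{\mathrm{in}(\sigma^+)}$, for each symbol $\sigma$.
- (U3) $\psi_{g_\sigma}(u)+b_0-e(g_{\sigma'},u)/w+[-\delta,\delta]$, for $u\in J\setminus\{u_0\}$ and symbols with $(\sigma')^+=\sigma^-$.
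- (U4) $\big[\frac1w,\frac1{B+G}\big]$ and $\big[\frac1{B-G},\frac1{R+1/2}\big]$.

Call a schedule *ideal* if its pauses form cells that are $\ell$ apart and carry a legal word. In an ideal schedule, $y_t\in U$ at every item step:

- The $R$ steps after each pause give values in (U1), by (5).
- The offsets $u\in J$ give values in (U2) and (U3), by (3), (5) and (6).
- At every other item step, $1/\ell\le y_t\le 1/(R+1)+2/G$. By (4), and because $y_t$ does not increase between pauses, $1/y_t\notin(B-G,B+G)$. These values lie in (U4).

The penalty function is

$$D(y)=\min\big\{(\mathrm{dist}(y,U)-\zeta)_+,\ G^{-5}\big\}.$$

**The refund.** Let $k_0=1$ and $k_j=200j^2$ for $1\le j\le q$, so that $k_q=R$. Let $\omega_j=\prod_{i\ne j}k_i/(k_i-k_j)$ be the Lagrange weights for extrapolating from these nodes to 0. They sum to 1, and partial fractions give

$$\frac1\tau-\sum_{j=0}^q\frac{\omega_j}{\tau+k_j}=\frac1\tau\prod_{j=0}^q\frac{k_j}{\tau+k_j}. \tag{7}$$

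For $j\ge1$,

$$|\omega_j|=\frac1{k_j-1}\cdot\frac{2(q!)^2}{(q-j)!\,(q+j)!}\le\frac{2}{199j^2},\qquad\text{so}\qquad\sum_{j\ge1}|\omega_j|\le\frac1{60}. \tag{8}$$

Put $c_j=4\beta|\omega_j|$ for $j\ge1$, and $c_0=\beta-\sum_{j\ge1}c_j\ge2.8/G$. Define a continuous piecewise linear function $\Omega$ by

$$\Omega(1/k_j+z)=\min\{0,\ \omega_jz-c_j\}\qquad\text{for }|z|\le4\beta.$$

On $4\beta\le|z|\le44\beta$ it returns linearly to 0, and elsewhere it is 0. These zones are disjoint because $R^2=o(G)$. We have $-6\beta\le\Omega\le0$, and all slopes of $\Omega$ lie in $[-\frac14,2]$.

**Passing to polynomials.** We smooth with Landau's kernel. Let $Z$ have density proportional to $(1-z^2/q^2)^N$ on $[-q,q]$, with $N=G^{61}$. Then

$$\mathbb P(|Z|>\zeta)\le(N+1)e^{-N\zeta^2/q^2}\le\xi^2.$$

For $\phi\in\{\Omega,D\}$, put $\tilde\phi(y)=\mathbb E\,\phi(y+Z)$. Each $\phi$ is a constant plus a combination of hinges $(y-v)_+$ with rational $v\in[-1,2]$. The function $\mathbb E(y+Z-v)_+$ is a polynomial on $|y-v|\le q$. So on $[0,H]$, $\tilde\phi$ is a rational polynomial of degree at most $2N+2\le w^7$, computable in polynomial time.

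Smoothing preserves bounds on values and on slopes. Since $\phi$ is 2-Lipschitz and $Z$ is symmetric, we also have:

- (S1) $|\tilde\phi-\phi|\le3\zeta$.
- (S2) If $\phi\le A$ on $[y-\zeta,y+\zeta]$ for an affine function $A$, then $\tilde\phi(y)\le A(y)+\xi$. If $\phi=A$ there, then $|\tilde\phi(y)-A(y)|\le\xi$.

**The curves.** The pause pays $\beta-H$. The item, at recency $H-y$, pays

$$\Phi(y)=y+\tilde\Omega(y)-\tfrac14\tilde D(y).$$

Since $\Phi'\ge\frac12$, the item's curve is strictly decreasing. It is within $19/G\le w^{-1/11}$ of a straight line. Adding $H+1$ and dividing by $2H+2$ maps both curves into $[0,1]$. We postpone this normalization to App. A.5.

Over one period of a periodic schedule, $\sum_ty_t$ equals $H$ times the number of pauses. The total reward over a period is therefore

$$\sum_{\text{pauses}}(\beta-y_t)+\sum_{\text{item steps}}\Big(\tilde\Omega(y_t)-\tfrac14\tilde D(y_t)\Big). \tag{9}$$

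## A.3 The reward counts faults

Call a pause at time $t$ *crowded* if $y_t>3\beta$. A *fault* is a crowded pause, or an item step with $\mathrm{dist}(y_t,U)\ge10\zeta$.

For a pause at time $t$, let $z_k$ be the contribution to $y_{t+k}$ of the pauses strictly before $t$. Thus $z_0=y_t$, and $z_k$ is nonincreasing in $k$.

**Proposition 5.** *Suppose an uncrowded pause at $t$ is followed by $R$ item steps, each with $\mathrm{dist}(y_{t+k},U)\le\lambda\le G^{-5}$. Then there is a single $g\in\mathcal G\cup\{\infty\}$ such that*

$$\Big|z_k-\frac1{g+k}-b_0\Big|\le\lambda+\delta\qquad(1\le k\le R). \tag{10}$$

*If $g$ is finite, the previous pause is at time $t-g$.*

*Proof.* We have $y_{t+k}=1/k+z_k$ with $0\le z_k\le3\beta$. Only intervals (U1) with the same $k$ can be within $\lambda$ of this value. So (10) holds for each $k$, with some $g(k)$ in place of $g$. In particular, $z_k\le(1+o(1))/G$ for $k\ge1$.

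Let the previous pause be at $t-\tau$. From $k$ to $k+1$, each term of $z_k$ loses at most a fraction $1/(\tau+k+1)$ of its value, except for at most one term, which drops from $1/w$ to 0. Moreover, $1/(\tau+k)\le z_k$ whenever $z_k>0$. Hence

$$0\le z_k-z_{k+1}\le\frac{z_k}{\tau+k+1}+\frac1w\le z_k^2+\frac1w\le2G^{-2}. \tag{11}$$

If $g(k)\ne g(k+1)$, then $|z_k-z_{k+1}|\ge19/(2.1G)^2-O(G^{-5})>2G^{-2}$. So all $g(k)$ equal one value $g$.

Suppose $g$ is finite. From $1/(\tau+1)\le z_1=1/(g+1)+O(G^{-5})$ we get $\tau\ge g$. If $\tau\ge g+1$, then (10) and (11) give

$$\frac1{(g+1)(g+2)}\le\frac1{(g+1)(g+3)}+O(G^{-5}).$$

This is false, since the two fractions differ by $\Theta(G^{-3})$. □

**Proposition 6.** *A periodic ideal schedule has average reward at least $-2\xi$. A schedule of period $P$ with $F$ faults per period has average reward at most $\xi-\zeta F/(2P)$.*

*Proof. Ideal schedules.* At each item step, $D$ vanishes within $\zeta$ of $y_t$. The same holds for $\Omega$, except $k_j$ steps after a pause. At those steps $z_{k_j}\le1.1/G$, so $\Omega$ is locally affine with value $\omega_jz_{k_j}-c_j$.

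Since $\sum_jc_j=\beta$, replacing $\tilde\Omega,\tilde D$ by $\Omega,D$ in (9) leaves, for each pause, the quantity

$$E=\sum_{j=0}^q\omega_jz_{k_j}-z_0.$$

All earlier pauses have lag at least $G$, and none leaves the window during the next $R$ steps. So (7) gives $E\ge-H(R/G)^{q+1}\ge-\xi$. By (S2), smoothing costs at most $2\xi$ per item step. This proves the first claim.

*Arbitrary schedules.* Split the penalty $\tilde D/4$ into two halves. By (S1), one half charges each faulty item step at least $6\zeta/8\ge\zeta/2$.

For a pause at $t$, let $W_t$ be $\beta-y_t$ plus the sum of $\tilde\Omega-\tilde D/8$ over the item steps up to the next pause. These item terms are all nonpositive, which also settles the case of a schedule with no pause.

A crowded pause has $W_t\le-2\beta$. An uncrowded pause whose successor is crowded has $W_t\le\beta$. Together, these two kinds of pause contribute at most $-\beta\le-\zeta/2$ per crowded pause.

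Every remaining pause is uncrowded and has an uncrowded successor. It is therefore followed by at least $R\ge q+1$ item steps, and it suffices to show $W_t\le(q+1)\xi$. By (S2),

$$W_t\le E+(q+1)\xi-\tfrac18\max_{1\le k\le R}\tilde D(y_{t+k}).$$

Consider the contribution to $E$ of an earlier pause with lag $\tau$ at time $t$.

- If $\tau\le w-R$, it is nonpositive by (7).
- If $\tau\ge w$, it is $-1/w$ or 0.
- If $w-R<\tau<w$, some terms of (7) with $j\ge1$ are missing. By (8), the contribution is at most $1/(60w)$.

Let $\nu\le R$ count the pauses of the third kind, so that $E\le\nu/(60w)$. If $\nu=0$ we are done. Otherwise let $\lambda=\max_{1\le k\le R}\mathrm{dist}(y_{t+k},U)$.

If $\lambda\le G^{-5}$, apply Prop. 5. The quantity $z_k-1/(g+k)$ is a sum of nonincreasing contributions of individual pauses. It falls by at least $\nu/w$ between $k=1$ and $k=R$. So $\nu/w\le2(\lambda+\delta)$, which gives $\lambda\ge\nu/(3w)$. Since also $G^{-5}\ge R/w$, in all cases $\min\{\lambda,G^{-5}\}\ge\nu/(3w)$. By (S1),

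$$\tfrac18\max_k\tilde D(y_{t+k})\ge\tfrac18\Big(\frac{\nu}{3w}-4\zeta\Big)\ge\frac\nu{60w}\ge E.\qquad\square$$

## A.4 Fault-free schedules compute

**Proposition 7.** *For $M\ge1$, every fault-free stretch of $\Lambda=\lceil w^{2.5}\rceil M$ steps contains $nQ(M+5)$ consecutive cells that carry a legal word.*

*Proof.* We ignore $w$ steps at each end of the stretch.

*Step 1: the pauses form cells.* Pauses are uncrowded, so they are more than $R$ apart. They are at most $w+1$ apart, because an item step with $y_t=0$ is a fault. Prop. 5 applies to each pause with $\lambda=10\zeta$. Call a pause *opening* if $g=\infty$, and *closing* otherwise.

By (10), no pause occurs in the $G^9$ steps before an opening pause. The predecessor of a closing pause is opening, since otherwise a third pause within distance $5G$ would violate (10).

The successor of an opening pause at $t$ is closing. Otherwise $t+B$ is an item step with $y_{t+B}=1/B+O(b_0)$, so that $1/y_{t+B}=B+o(1)$. By (4), the points of (U2) and (U3) have reciprocals $u/2+o(1)$, where $u/2\in\frac14+\frac12\mathbb Z$. All other points of $U$ have reciprocals outside $(B-G,B+G)$. Thus $\mathrm{dist}(y_{t+B},U)\ge1/(5B^2)$, which is a fault.

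The pauses therefore form cells, with centers $C_i$, symbols $\sigma_i$ and gaps $g_i$, and $C_i-C_{i-1}\le2w$.

*Step 2: the tests apply to the right symbol.* For $u\in J$, time $C_i+u$ is an item step with $y=\psi_{g_i}(u)+b$, where the background satisfies $0\le b\le b_0+2\delta$. By (4), the values $\psi_g(u)$ for distinct $(g,u)\in\mathcal G\times J$ are at least $G^{-8}$ from each other and from (U1) and (U4). Since $b_0=o(G^{-8})$, the value $y$ must be within $10\zeta$ of an interval (U2) or (U3) that belongs to the actual pair $(\sigma_i,u)$.

*Step 3: the cells become equally spaced.* Let $b$ be the background of cell $i$ at offset $u_0$. Let $\hat b$ be the contribution that the preceding $n$ cells would make if their centers were $C_i-\ell,\dots,C_i-n\ell$. By Step 2 and (6), both equal $b_1+O(G^2/\ell^3)$. Hence $|b-\hat b|<1/w^2$.

Put $S_i=C_i-i\ell$. Suppose $S_i\ge S_{i-j}$ for all $1\le j\le n$, with one inequality strict. Then each pause of those $n$ cells is at least as old as in the equally spaced arrangement, and one is strictly older. Any earlier pause is at least $G^9$ steps older still, so it is outside the window. Since $\kappa(\tau)-\kappa(\tau+1)\ge1/w^2$ for $\tau\le w$, we get $b\le\hat b-1/w^2$, a contradiction.

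Likewise, if $S_i\le S_{i-j}$ for all these $j$, with one inequality strict, then $b\ge\hat b+1/w^2$. In this case earlier pauses can only increase $b$. Therefore either $S_i=S_{i-1}=\dots=S_{i-n}$, or

$$\min_{1\le j\le n}S_{i-j}<S_i<\max_{1\le j\le n}S_{i-j}.$$

The differences between the $S_i$ are integers. The spread of $n$ consecutive values starts at no more than $2nw$. It falls by at least 1 every $n$ cells until it reaches 0, where it stays. After $2n^2w+2n$ cells, the centers are exactly $\ell$ apart, and (5) and (6) apply.

*Step 4: the word is legal.* At offset $u_0$, comparing (6) with (U2) gives $\mathrm{in}(\sigma_i^+)=\mathrm{out}(\sigma_{i-1}^+)$.

At each other $u\in J$, compare (5) with (U3). Since $\delta=o(1/w)$, we have $e(g_{i-n},u)=e(g_{\sigma'},u)$ for some $\sigma'$ with head $\sigma_i^-$. The symbols with this head have gaps that are consecutive in $\mathcal G$, say from $g_-$ to $g_+$.

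- If $g_{i-n}>g_+$, take $u=2B-g_+/2$. The left side is 1 and every possible right side is 0.
- If $g_{i-n}<g_-$, take $u=2B-g_{i-n}/2$. The left side is 0 and every possible right side is 1.

Both cases are impossible, so $\sigma_{i-n}^+=\sigma_i^-$.

Finally, the whole argument needs at most $6w+2w\big(2n^2w+2n+nQ(M+5)\big)\le\Lambda$ steps. □

## A.5 Completing the proofs

*Proof of Thm. 1.* If the corridor instance has a periodic tiling, Props. 4 and 6 give $\eta^*\ge-2\xi$. If it has no tiling of height $M$, Props. 4 and 7 show that every $\Lambda$ consecutive steps contain a fault. Prop. 6 then gives

$$\eta^*\le\xi-\frac{\zeta}{2\Lambda}. \tag{12}$$

(a) Use reduction (ii), with $M=2^{n+2}$. Then $\zeta/(2\Lambda)\ge2^{-q}q^{-O(1)}>3\xi$, so the threshold $-2\xi$ separates the two cases. For membership in PSPACE, guess a cycle of length at most $2^w$ one step at a time, keeping its first state, current state, length and total reward. All recencies have the common denominator $w!$, so polynomial space suffices. Savitch's theorem removes the nondeterminism.

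(b) Use reduction (i), with $M=s\le q$. Since $\zeta\ge w^{-3}$ and $\Lambda\le w^{2.6}$, the gap between the two cases exceeds $4w^{-6}$, even after division by $2H+2$.

(c) Use an accepted input in reduction (ii), and consider an optimal cycle of length $P$. If it contains a fault, Prop. 6 gives $-2\xi\le\xi-\zeta/(2P)$, so $P\ge\zeta/(6\xi)\ge2^n$. Otherwise, Prop. 7 with $M$ arbitrarily large shows that it carries a legal word of period at most $P$. Prop. 4 gives a tiling of period at most $P$, so again $P\ge2^n$. Since $w$ is polynomial in $n$, the claim follows. □

*Proof of Thm. 2.* Run the learner on the normalized instance from (b). Choose $T$ polynomial in $w$ and large enough that $(wd)^CT^{-c}+w/T\le w^{-7}$.

Let $v$ be the average reward obtained by repeating the learner's $T$ actions periodically. It can be computed exactly, and $v\le\eta^*$. Repetition changes only the first $w$ rewards, so $\mathbb E[\eta^*-v]\le w^{-7}$. By Markov's inequality, $v\ge\eta^*-w^{-6}$ with probability at least $1/2$.

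Accept if $v$ exceeds the normalized bound (12). An unsatisfiable formula is never accepted, and a satisfiable one is accepted with probability at least $1/2$. The running time is polynomial in the formula size and the learner's running time. □

# B Proof of Theorem 3

Notation in this appendix is independent of App. A. We first need a standard quadrature bound (see [3]), whose short proof we include.

**Proposition 8.** *For $0<\delta<1/e$ there are $m=O(\log^2(1/\delta))$ pairs $\alpha_k,\lambda_k>0$ with $\sum_k\alpha_k=O(\log(1/\delta))$ such that, uniformly in $\tau\ge1$,*

$$\Big|\frac1\tau-\sum_k\alpha_ke^{-\lambda_k\tau}\Big|=O(\delta).$$

*Proof.* Put $h=1/\log(1/\delta)$, $\lambda_k=e^{kh}$ and $\alpha_k=h\lambda_k$. Poisson summation applied to $u\mapsto e^u\exp(-\tau e^u)$ gives

$$\sum_{k\in\mathbb Z}\alpha_ke^{-\lambda_k\tau}=\sum_{j\in\mathbb Z}\tau^{-1+2\pi ij/h}\,\Gamma(1-2\pi ij/h).$$

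The term $j=0$ is $1/\tau$. The others total $O(\delta)$, because $|\Gamma(1+iv)|^2=\pi v/\sinh(\pi v)$.

Keep only the $k$ with $\delta\le\lambda_k\le2\log(1/\delta)$. The smaller rates contribute at most $h\delta/(1-e^{-h})=O(\delta)$. The larger ones contribute at most $\delta\sum_kh\lambda_ke^{-\lambda_k/2}=O(\delta)$. The bounds on $m$ and $\sum_k\alpha_k$ follow directly. □

*Proof of Thm. 3.* (a) We treat any $L$-Lipschitz curves with $L\ge1$. For the curves in the theorem, Markov's inequality for polynomials gives $L=O(d^2)$.

For each action $a$ and each $k$, keep a register that starts at 0 and is updated by

$$z_{a,k}\leftarrow e^{-\lambda_k-1/w}\big(z_{a,k}+\mathbb 1\{a_t=a\}\big).$$

After each update, round it down to a nonnegative multiple of $\delta$, with error at most $2\delta$. The registers stay in $[0,w]$. The update is a contraction, so the accumulated error is $O(w\delta)$. By Prop. 8, along every schedule started from the empty history,

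$$\Big|\rho_t(a)-\sum_k\alpha_kz_{a,k}\Big|=O\big(w\delta\log(1/\delta)\big).$$

Take $\delta$ to be a small constant times $(\varepsilon/(wL))^2$, and clip the estimated recencies to $[0,H]$. The registers then define a deterministic MDP whose rewards match the true rewards to within $\varepsilon/2$ along every such schedule. Its number of states is

$$(w/\delta+1)^{Km}=\exp\big(O(K\log^3(2wL/\varepsilon))\big).$$

Karp's algorithm [9] finds a reachable cycle of maximum mean in time polynomial in this number. That mean is at least $\eta^*-\varepsilon/2$. Repeating the cycle's actions therefore earns at least $\eta^*-\varepsilon$ on average, since the initial history does not affect the long-run average.

(b) No action leaves the window during the horizon. Use the same registers with factors $e^{-\lambda_k}$. They stay in $[0,T]$, and the recency error is $O(T\delta\log(1/\delta))$. Take $\delta$ to be a small constant times $(\varepsilon/(LT^2))^2$, and apply backward dynamic programming for $T$ steps.

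(c) Let $x(\rho)$ be the vector of Chebyshev polynomials of degrees $0,\dots,d$ on $[0,H]$, divided by $\sqrt{d+1}$. Then $\|x\|\le1$. By Parseval's identity, $f_a=x^{\mathsf T}\theta_a$ with $\|\theta_a\|^2\le2(d+1)$.

Let $V_a=I+\sum xx^{\mathsf T}$, summed over the past plays of $a$, and let $\hat\theta_a$ be the ridge estimate. Write $x_t$ for the feature played at time $t$, and $V_t$ for the matrix of action $a_t$ just before that play. We use three facts from [1, Thm. 2 and Lems. 10–12].

- With probability at least $1-1/T$, $\|\hat\theta_a-\theta_a\|_{V_a}\le c$ for all actions and all times up to $T$, for a known $c=O(\sqrt{d\log(2KT)})$.
- At the end, $\det V_a\le(1+T)^{d+1}$ and $\sum_{t:a_t=a}\|x_t\|^2_{V_t^{-1}}\le2\log\det V_a$.
- If $V\preceq V'$ and $\det V'\le2\det V$, then $\|x\|_{V^{-1}}^2\le2\|x\|^2_{V'^{-1}}$.

There are thus $O(Kd\log(2T))$ episodes. Each uses the optimistic curves $\tilde f_a=x^{\mathsf T}\hat\theta_a+c\|x\|_{V_a^{-1}}$, frozen at its start and clipped to $[0,1]$.

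On the confidence event, $\tilde f_a\ge f_a$ and $\|\hat\theta_a\|\le c+\sqrt{2(d+1)}$, so $\tilde f_a$ is $O(cd^2)$-Lipschitz. If the norm bound ever fails, the algorithm plays arbitrarily from then on. Failure of the confidence event adds at most 1 to the expected regret.

Run the planner of (a) on the optimistic curves with $\varepsilon=1/T$. Start its cycle where the cumulative excess of reward over the cycle mean is smallest. In the register MDP, every prefix then averages at least the cycle mean, which is at least $\eta^*-1/T$.

The learner's actual history differs from the history that leads to this point of the cycle. After $j$ steps, this changes each recency by at most $we^{-j/w}$. So it changes the optimistic rewards by at most $1/T$ once $j\ge O(w\log(2wdT))$. Summing over the episodes,

$$\sum_t\big(\eta^*-\tilde f_{a_t}(\rho_t(a_t))\big)=\widetilde O(Kdw).$$

The three facts and the Cauchy–Schwarz inequality bound the rest of the regret:

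$$\sum_t(\tilde f_{a_t}-f_{a_t})(\rho_t(a_t))\le2\sqrt2\,c\sum_t\|x_t\|_{V_t^{-1}}=\widetilde O\big(d\sqrt{KT}\big).$$

The planner is called once per episode, which gives the stated running time. □
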